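# ASYMPTOTIC REGULARITY OF CYCLIC PROJECTIONS FOLLOWS FROM A SQUARE-ROOT GROWTH BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke proved that a composition of finitely many projections onto nonempty closed convex subsets of a real Hilbert space is asymptotically regular, whether or not the sets intersect. We give a short proof that uses only the variational inequality for a projection. In $m$ cycles an orbit moves a distance of at most a constant times $\sqrt m$, whereas its displacement per cycle changes more and more slowly. These two facts force the displacement to tend to zero.

2020 *Mathematics Subject Classification.* Primary 47H09; Secondary 90C25.

## 1. The problem

Throughout,

$$\boxed{C_1,\dots,C_N \text{ are nonempty closed convex subsets of a real Hilbert space } X,}$$

the projection onto $C_n$ is written $P_n$, and

$$\boxed{T:=P_NP_{N-1}\cdots P_1.}$$

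The goal is an elementary proof of Bauschke's theorem [2] that $T$ is *asymptotically regular* in the sense of [9]:

$$T^kx-T^{k+1}x\to0\qquad\text{for all }x\in X.$$

The theorem settled the "zero displacement conjecture" of Bauschke, Borwein and Lewis [3]. When the sets share a point, the iterates converge weakly to such a point [7]. In general, however, $T$ may have no fixed point and its orbits may be unbounded. This is the difficult case.

The earlier proofs known to us first construct approximate fixed points of $T$ by monotone operator theory, and then apply results of Bruck and Reich [10] on strongly nonexpansive maps. In [2] the construction takes place in $X^N$ and rests on Rockafellar's sum theorem and the Brézis–Haraux theorem [8]. It was extended to firmly nonexpansive maps in [5]. The simplest earlier proof we know is that of Bauschke and Moursi [6], who treat averaged maps. They avoid the product space but still use Minty's theorem, the sum theorem and the Brézis–Haraux theorem. Kohlenbach [11] and Sipoş [15] extracted explicit rates from these proofs.

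The proof below needs none of these tools, because it estimates the orbit directly. A projection raises the squared norm by at most a constant, so $\|T^mx\|=O(\sqrt m)$. We have not found this route to the theorem in the literature, although its ingredients have precedents. Bounding the increments of a squared norm is the device in Novikoff's analysis of the perceptron [13], and Proposition 2.2(i) is akin to the rectangularity estimates used in [6, 8, 15]. The passage from sublinear growth to asymptotic regularity is known for averaged maps from Baillon, Bruck and Reich [1]; see also Reich and Shafrir [14]. We prove it directly, by a Tauberian argument of the kind used by Lorentz [12].

## 2. Preliminaries

In this section,

$$\boxed{P\text{ is the projection onto a nonempty closed convex set }C\subseteq X.}$$

The only result we take from the literature is the following; see [4, Theorem 3.16].

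**Fact 2.1.** *If $y\in X$ and $c\in C$, then $\langle y-Py,\,c-Py\rangle\le0$.*

It has two immediate consequences. The second is the familiar firm nonexpansiveness of $P$.

**Proposition 2.2.** *Let $y,z\in X$ and $c\in C$. Then:*

(i) $\|Py\|^2\le\|y\|^2+\|c\|^2$.

(ii) $\|(y-z)-(Py-Pz)\|^2\le\|y-z\|^2-\|Py-Pz\|^2$. *In particular, $P$ is nonexpansive.*

*Proof.* (i): Put $u=y-Py$. Fact 2.1 says that $\langle u,Py\rangle\ge\langle u,c\rangle$, so

$$\|y\|^2-\|Py\|^2=\|u\|^2+2\langle u,Py\rangle\ge\|u\|^2+2\langle u,c\rangle=\|u+c\|^2-\|c\|^2\ge-\|c\|^2.$$

(ii): The right side minus the left side equals

$$-2\langle y-Py,\,Pz-Py\rangle-2\langle z-Pz,\,Py-Pz\rangle,$$

which is nonnegative by Fact 2.1. ☐

## 3. Main result

**Theorem 3.1** (Bauschke). *For every $x\in X$, we have $T^kx-T^{k+1}x\to0$.*

*Proof.* After translating all the sets by $-x$, we may suppose that $x=0$. Extend the list of projections periodically by $P_{j+N}=P_j$, and put

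$$x_0=0,\qquad x_j=P_jx_{j-1},\qquad d_j=x_j-x_{j+N},\qquad K=\sum_{n=1}^N\operatorname{dist}(x,C_n)^2.$$

Then $d_{kN}=T^kx-T^{k+1}x$, so it is enough to prove that $d_j\to0$.

`Step 1:` $\|x_j-x_{j+mN}\|\le\sqrt{mK}$ for all $j,m\ge0$.

By Proposition 2.2(i) with $c=P_n0$, a full cycle raises the squared norm by at most $K$. Hence $\|x_0-x_{mN}\|^2=\|x_{mN}\|^2\le mK$. The nonexpansive map $P_j\cdots P_1$ sends $x_0$ to $x_j$ and $x_{mN}$ to $x_{j+mN}$, and the claim follows.

`Step 2:` $d_{j-1}-d_j\to0$.

Proposition 2.2(ii), applied to $P_j=P_{j+N}$ at the points $x_{j-1}$ and $x_{j-1+N}$, gives

$$\|d_{j-1}-d_j\|^2\le\|d_{j-1}\|^2-\|d_j\|^2.$$

The right side telescopes, so $\sum_{j\ge1}\|d_{j-1}-d_j\|^2\le\|d_0\|^2$.

`Last Step:` $d_j\to0$.

Fix $m\ge1$. Since $\sum_{i=0}^{m-1}d_{j+iN}=x_j-x_{j+mN}$, we have

$$m\,d_j=(x_j-x_{j+mN})+\sum_{i=0}^{m-1}(d_j-d_{j+iN}).\tag{$*$}$$

By `Step 2`, each of the $m$ terms in the last sum tends to $0$ as $j\to\infty$. Thus `Step 1` yields $\limsup_j\|d_j\|\le\sqrt{K/m}$. Now let $m\to\infty$. ☐

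The proof is complete. The two remarks below show that the same argument also gives a rate and covers averaged maps.

**Remark 3.2** (a rate). For every $x\in X$ and $k\ge0$, with $K=\sum_{n=1}^N\operatorname{dist}(x,C_n)^2$,

$$\|T^kx-T^{k+1}x\|\le2\sqrt K\,\Big(\frac N{k+1}\Big)^{1/4}.$$

To see this, keep the notation of the proof, fix $i\ge0$, and put $w_j=x_j-x_{j+iN}$. The argument of `Step 2`, followed by `Step 1`, gives

$$\sum_{j\ge1}\|w_{j-1}-w_j\|^2\le\|w_0\|^2\le iK.$$

Since $d_j-d_{j+iN}=w_j-w_{j+N}$, the Cauchy–Schwarz inequality on blocks of length $N$ shows that

$$\sum_{l\ge0}\|d_{lN}-d_{(l+i)N}\|^2\le NiK.$$

Now take the $\ell^2$-norm of $(*)$ over $j=0,N,\dots,kN$. The sequence $(\|d_j\|)$ is nonincreasing by the inequality in `Step 2`, so Minkowski's inequality gives

$$m\sqrt{k+1}\,\|d_{kN}\|\le\sqrt{(k+1)mK}+m\sqrt{N(m-1)K}.$$

The choice $m=\lceil\sqrt{(k+1)/N}\,\rceil$ yields the stated bound. We do not claim that the exponent $1/4$ is optimal.

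**Remark 3.3** (averaged maps). Let $F_1,\dots,F_N\colon X\to X$ be averaged. Equivalently, there is $\rho>0$ such that

$$\rho\,\|(y-z)-(F_ny-F_nz)\|^2\le\|y-z\|^2-\|F_ny-F_nz\|^2\tag{$**$}$$

for all $n$ and all $y,z\in X$. Then $F=F_N\cdots F_1$ satisfies

$$\lim_{k\to\infty}\|F^kx-F^{k+1}x\|\le\sum_{n=1}^N\inf_{c\in X}\|c-F_nc\|\qquad\text{for all }x\in X.$$

This recovers, for averaged maps, the displacement bound in [6, Theorem 4.1]. That theorem also describes the closure of the range of $I-F$ and allows one factor to be merely nonexpansive; we do not reprove those parts.

The limit exists because $F$ is nonexpansive, and we may again translate so that $x=0$. Choose any $c_1,\dots,c_N\in X$, and put

$$e_n=c_n-F_nc_n,\qquad G_n=F_n+e_n,\qquad\epsilon=\sum_{n=1}^N\|e_n\|.$$

The map $G_n$ fixes $c_n$ and satisfies $(**)$. Taking $z=c_n$ gives

$$\|G_ny\|^2\le\|y\|^2+2\langle G_ny-y,c_n\rangle-\rho\|G_ny-y\|^2\le\|y\|^2+\|c_n\|^2/\rho.$$

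Hence $\|(G_N\cdots G_1)^m0\|\le\sqrt{mK'}$, where $K'=\sum_n\|c_n\|^2/\rho$. Since $\|F_ny-G_nz\|\le\|y-z\|+\|e_n\|$, induction gives $\|F^m0\|\le\sqrt{mK'}+m\epsilon$.

With $F_n$ in place of $P_n$, `Step 1` therefore holds with the bound $\sqrt{mK'}+m\epsilon$, and `Step 2` follows from $(**)$. The `Last Step` gives $\limsup_j\|d_j\|\le\epsilon$. It remains to take the infimum over $c_1,\dots,c_N$.
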